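# Limit Distribution and Optimal Rates for a Veracity Scoring Method for Spatial Data

Claude

*Autonomous unpublished manuscript*

**Summary.** A veracity score (VS) downweights a spatial observation that lies far from the median of its neighbours. Chakraborty and Lahiri (2019) gave a representation of the VS-weighted least squares estimator, but its remainder bound exceeds its leading term. We prove a representation with negligible remainder, and a central limit theorem, in every dimension. The correct leading term contains an additional contribution from the local quartiles. We also find the exact worst-case order of the bias, which can keep the estimator from converging at the optimal rate. Recomputing the scores from residuals repairs this: under a centring condition, the rescored estimator is asymptotically normal about the true parameter at the minimax rate. The contamination needs no moments. The required proportion of clean data drops from three quarters to one half, and cannot be lowered further.

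*Keywords:* veracity score, spatial regression, Bahadur representation, strong mixing, minimax rate

## 1. Introduction

Spatial data from phones and low-cost sensors mix accurate readings with badly corrupted ones. Chakraborty, Lahiri and Wilson (2020) proposed to give each reading a veracity score and to use the scores as regression weights. Without reference data, the score compares a reading with the median and interquartile range of the readings within distance $\delta_n$.

The closest theoretical work is Chakraborty and Lahiri (2019), hereafter CL. For $n$ sites in a square of side $\lambda_n$, their Theorem 3.1 states that
$$\hat\beta_{\rm vs}=\beta+l_n^{\rm vs}+O_p(a_n),\qquad a_n=n^{-1/2}\lambda_n\delta_n^{-1}+\delta_n\lambda_n^{-1},\tag{1.1}$$
where the linear term $l_n^{\rm vs}$ treats the local quartiles as known. They deduce the rate $a_n$ when the errors are centred and more than three quarters of the data are clean. In that case $l_n^{\rm vs}=O_p(\lambda_n^{-1})$, while $\lambda_na_n\ge\delta_n\to\infty$. Thus (1.1) identifies neither the variance nor the limit law, and never gives the rate $\lambda_n^{-1}$.

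We improve on this in three ways, in any dimension $d$.

1. Theorem 3.1 gives a representation with remainder $o_p(\lambda_n^{-d/2})$ and a normal limit. The leading term differs from $l_n^{\rm vs}$. For independent Gaussian errors on a grid, its variance is more than three times as large.
2. Theorem 3.2 shows that a rescored estimator is asymptotically normal about $\beta$ at the rate $\lambda_n^{-d/2}$, even for irregular designs. This covers symmetric additive noise of arbitrary size on any proportion of each neighbourhood below one half.
3. Theorem 3.3 shows that this rate, the two bias orders of the original estimator, and the threshold one half are sharp. It also shows that (1.1) needs a correction when $\delta_n$ is small.

For independent data and one global preliminary fit, He and Portnoy (1992) and Lopuhaä (1999) showed that a reweighted estimator retains the first-order effect of that fit. Johansen and Nielsen (2013) studied iterated reweighting as a contraction. Here there are $n$ overlapping local fits, each converging more slowly than the final estimator, so we must prove that their errors average out. Lahiri (2003) and Lahiri and Mukherjee (2004) proved spatial limit theorems for weighted sums and M-estimators, which do not involve such data-dependent weights. Other estimators can tolerate a majority of oblivious outliers (d'Orsi et al., 2021), so our threshold is specific to the VS.

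Section 2 defines the estimators and Section 3 states the results. Section 4 works out the Gaussian case and Section 5 concludes. All proofs are in Appendix A.

## 2. Veracity Score (VS) Methods

At non-random sites $s_1,\dots,s_n\in\mathbb R^d$ we observe
$$Z_i=x_i^\top\beta+w_i,\qquad x_i=x(s_i)\in\mathbb R^p.\tag{2.1}$$
The parameter $\beta$ is fixed, but the joint law of the errors may change with $n$. The main example is CL's model
$$Z_i=\epsilon_{M_i}\{x_i^\top\beta+\epsilon(s_i)\}+\epsilon_{A_i}.\tag{2.2}$$
Here $\epsilon(\cdot)$ is a random field, the pairs $(\epsilon_{M_i},\epsilon_{A_i})$ are independent of it and of each other, and the pair equals $(1,0)$ at a clean site.

### 2.1. Formulation of VS

Let $\mathcal N_i=\{j:s_j\in s_i+(-\delta_n,\delta_n]^d\}$, let $n(i)$ be its size, and put
$$\pi_{ij}=1(j\in\mathcal N_i)/n(i),\qquad \hat H_i(t)=\sum_j\pi_{ij}1(Z_j\le t).$$
For a fixed $\omega\in[0,1]$, the local quartiles $\hat\xi_i=(\hat\xi_{i1},\hat\xi_{i2},\hat\xi_{i3})$ are
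$$\hat\xi_{ik}=(1-\omega)\inf\{t:\hat H_i(t)\ge k/4\}+\omega\inf\{t:\hat H_i(t)>k/4\}.$$
CL's theory uses $\omega=0$. The Median-VS is $V_i=\phi(Z_i,\hat\xi_i)$, where
$$\phi(z,t)=\exp\{-|z-t_2|/(t_3-t_1)\},$$
read as $1(z=t_2)$ when $t_3=t_1$.

### 2.2. VS-based estimation and rescoring

The VS-based estimator is
$$\hat\beta_{\rm vs}=\Big(\sum_iV_ix_ix_i^\top\Big)^{-1}\sum_iV_ix_iZ_i.\tag{2.3}$$
Let $T(\theta)$ denote (2.3) with the scores computed from the residuals $Z_j-x_j^\top\theta$. We define the *rescored estimators* by
$$\hat\beta^{[0]}=0,\qquad\hat\beta^{[m]}=T(\hat\beta^{[m-1]}).$$
In particular, $\hat\beta^{[1]}=\hat\beta_{\rm vs}$.

## 3. Asymptotic properties of the VS-based regression estimators

### 3.1. Spatial framework and notation

The sites lie in $\mathcal D_n=[0,\lambda_n]^d$. Write
$$\Lambda=\lambda_n^d,\qquad N=\delta_n^d,\qquad h=\delta_n/\lambda_n,\qquad\rho=n/\Lambda.$$
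The intensity $\rho$ may stay bounded or diverge. We use $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\ell$ for the $L_\ell$ norm. Positive constants $c,C$ do not depend on $n$ or on the site. The notation $W_n\approx\mathrm N(0,\Sigma_n)$ means that $\Sigma_n$ is bounded and that the difference of the two characteristic functions tends to zero pointwise.

Let $F_j$ and $H_j$ be the distribution functions of $w_j$ and $Z_j$. The mixtures $\bar F_i=\sum_j\pi_{ij}F_j$ and $\bar H_i=\sum_j\pi_{ij}H_j$ have quartile vectors $\zeta_i$ and $\xi_i$.

Let $\alpha(r,v)$ be the supremum of the strong mixing coefficients between the errors in two axis-parallel rectangles of volume at most $v$ and at distance at least $r$. Under (2.2), it is bounded by the corresponding coefficient of $\epsilon(\cdot)$ (CL, Lemma A.1).

For a refined bias bound, let $\alpha_n^*(r)$ be the largest mixing coefficient between $w_j$ and $\{w_l:l\in\mathcal N_i,\ |s_l-s_j|>r\}$, over all $i$ and $j\in\mathcal N_i$. Put
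$$\varpi_n=\inf_{r\ge1}\{r^d/N+\alpha_n^*(r)^{1/2}\}.$$
We assume nothing about $\varpi_n$. It is $O(1/N)$ under finite-range dependence, and $O(N^{-1}\log^dN)$ under *exponential mixing*, by which we mean $\alpha_n^*(r)\le CN^Ce^{-cr}$.

### 3.2. Representation and limit distribution

We use the following conditions.

- **(C.1)** A half-open unit cube contains at most $C\rho$ sites, and at least $c\rho$ sites if it lies in $\mathcal D_n$.
- **(C.2)** $x(s)=x_0(s/\lambda_n)$ with $x_0$ Lipschitz, and $n^{-1}\sum_ix_ix_i^\top\succeq cI$.
- **(C.3)** $\alpha(r,v)\le Cr^{-\nu_1}v^{\nu_2}$ for $r,v\ge1$, where $\nu_2\ge0$ and $\nu:=\nu_1-d\nu_2>d$.
- **(C.4)** The $F_j$ have densities $f_j$ with a common Lipschitz constant. Also $|\zeta_{ik}|\le C_0$ and $\bar F_i'(\zeta_{ik})\ge c_0>0$ for all $i,k$.
- **(C.5)** $\delta_n\to\infty$, $h\to0$, and one of the following holds.
  - (a) $\Lambda=o(\delta_n^{d+\nu})$.
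  - (b) There are index sets $G_n$ and constants $q>3/4$, $\kappa>0$ such that $\sum_{j\in G_n}\pi_{ij}\ge q$ for all $i$, $E|w_j|^{2+\kappa}\le C$ for $j\in G_n$, and $\nu\kappa/(2+\kappa)>d$.

Conditions (C.1) and (C.2) are essentially CL's. Condition (C.3) has the same form as theirs, but restricts the exponents so that covariances are summable. Condition (C.4) is a stronger, uniform version of their pointwise density conditions. Stationarity is not needed. Option (a) of (C.5) requires no moments, and holds whenever $\delta_n\ge\lambda_n^{1/2}$. Option (b) covers arbitrarily slow growth of $\delta_n$, using CL's proportion of clean data.

**Proposition 3.1.** *Suppose that the $f_j$ have a common Lipschitz constant and $F_j(0)=1/2$ for all $j$. Suppose that in every neighbourhood a proportion at least $q>1/2$ of the errors have one fixed law $F$ with positive density. Then (C.4) holds, with $C_0$ and $c_0$ depending only on $q$ and $F$.*

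If $F$ is symmetric with a positive Lipschitz density, this allows any symmetric additive noise, because convolution does not increase a Lipschitz constant.

Define the population version of (2.3) by
$$B_n=\frac1n\sum_ix_ix_i^\top E\phi(Z_i,\xi_i),\qquad\beta_n^*=B_n^{-1}\frac1n\sum_ix_iE\{Z_i\phi(Z_i,\xi_i)\}.$$
Put $g_i(z,t)=(z-x_i^\top\beta_n^*)\phi(z,t)$ and $e_i=E\nabla_tg_i(Z_i,\xi_i)$. Let $A_i\in\mathbb R^3$ have coordinates
$$A_{ik}=\{k/4-\hat H_i(\xi_{ik})\}/\bar H_i'(\xi_{ik}).$$
The leading term is
$$L_n=B_n^{-1}\frac1n\sum_ix_i\{g_i(Z_i,\xi_i)+e_i^\top A_i\}.\tag{3.1}$$
The part involving $A_i$ has no counterpart in (1.1).

**Theorem 3.1.** *Under (C.1)–(C.5), there are $\eta>0$ and non-random vectors $b_n$ such that*
$$\hat\beta_{\rm vs}=\beta_n^*+b_n+L_n+O_p(\Lambda^{-1/2}N^{-\eta}),\qquad\|b_n\|\le C\min(N^{-1/2-\eta},\varpi_n).\tag{3.2}$$
*Moreover, with $\Sigma_n=\Lambda\operatorname{Var}(L_n)$,*
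$$\Lambda^{1/2}(\hat\beta_{\rm vs}-\beta_n^*-b_n)\approx\mathrm N(0,\Sigma_n).$$

Since the error law may vary with $n$, the theorem holds uniformly over laws satisfying the conditions with the same constants.

To relate $\beta_n^*$ to $\beta$, we need CL's centring conditions, stated here as (C.6). We occasionally use the stronger (C.7).

- **(C.6)** $F_i(0)=1/2$ and $E\{w_i\phi(w_i,\zeta_i)\}=0$ for all $i$.
- **(C.7)** $\omega=1/2$, and $(w_i)_{i\le n}$ has the same law as $(-w_i)_{i\le n}$.

Marginal symmetry of the errors suffices for (C.6). We measure the imbalance of the design by
$$\iota_n=\frac1n\sum_i\max_k\Big\|\sum_j\pi_{ij}f_j(\zeta_{ik})(x_j-x_i)\Big\|\le Ch.$$

**Corollary 3.1.** *Under (C.1)–(C.6), $\|\beta_n^*-\beta\|\le C(\iota_n+h^2)$. Hence*
$$\hat\beta_{\rm vs}-\beta=O_p\{\Lambda^{-1/2}+\iota_n+h^2+\min(N^{-1/2-\eta},\varpi_n)\}.$$

**Remark 3.1.** Smooth random designs are nearly balanced. Let $d=2$ and let $x_0$ have a Lipschitz gradient. Suppose that the rescaled sites are drawn i.i.d. together with a type that determines $f_j$. Suppose there are finitely many types, each with a Lipschitz spatial intensity.

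Given an interior site $s_i$, the sum $(\rho N)^{-1}\sum(x_j-x_i)$ over neighbours of one type has mean $O(h^2)$ and variance $O\{h^2/(\rho N)\}=O(1/n)$. Boundary sites form a proportion $O(h)$ and contribute $O(h)$ each. So $\iota_n=O_p(h^2+n^{-1/2})$ on the event that (C.1) holds.

For such designs, the original estimator attains the rate $\lambda_n^{-1}$ under finite-range dependence, with $\delta_n=\lambda_n^{1/2}$. At that bandwidth (1.1) gives only $\lambda_n^{-1/2}$. Under exponential mixing, $\delta_n=(\lambda_n\log\lambda_n)^{1/2}$ gives the rate $\lambda_n^{-1}\log\lambda_n$.

**Remark 3.2.** Condition (C.6) cannot be taken for granted with multiplicative noise. If $\epsilon(s_i)$, $\epsilon_{M_i}-1$ and $\epsilon_{A_i}$ are independent and symmetric with third moments, then
$$Ew_i^3=6\,x_i^\top\beta\,\operatorname{Var}(\epsilon_{M_i})\operatorname{Var}\{\epsilon(s_i)\},$$
so $w_i$ is generally skewed. Theorem 3.1 does not use (C.6), and still identifies what is being estimated.

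### 3.3. Asymptotic normality of the rescored estimator

Let $L_n^0,b_n^0,\Sigma_n^0$ be the quantities of Theorem 3.1 for the data $w_1,\dots,w_n$, that is, with the trend removed.

**Theorem 3.2.** *Assume (C.1)–(C.6), with option (a) in (C.5). There is a constant $C_1$ such that, for any sequence $m=m_n\ge1$,*
$$\hat\beta^{[m]}=\beta+b_n^0+L_n^0+O_p\{(C_1h)^m+h\|b_n^0\|\}+o_p(\Lambda^{-1/2}).\tag{3.3}$$
*Under (C.7), $b_n^0=0$. In particular,*
$$\Lambda^{1/2}(\hat\beta^{[m]}-\beta)\approx\mathrm N(0,\Sigma_n^0)$$
*in each of the following cases, in all of which (C.5)(a) is automatic:*

1. *$\delta_n=\lambda_n/\log\lambda_n$ and $m\ge\log\lambda_n$, with no further assumption;*
2. *$d=2$, $\delta_n=\lambda_n^{3/5}$ and $m=3$, under exponential mixing;*
3. *$d=2$, $\delta_n=\lambda_n^{1/2}/\log\lambda_n$ and $m=2$, under (C.7).*

With Proposition 3.1, this gives the optimal rate and a normal limit whenever more than half of each neighbourhood is clean. The tuning in case 1 uses no knowledge of the noise or of the mixing rate.

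### 3.4. Optimality

Let $\epsilon_0(s)=W(s+[0,1]^d)$, where $W$ is Gaussian white noise. This field is stationary with finite range, and its values on $\mathbb Z^d$ are independent $\mathrm N(0,1)$.

**Theorem 3.3.** *In (b) and (c), let $d=2$, $\delta_n\to\infty$ and $h\to0$, and let the errors be independent $\mathrm N(0,1)$.*

*(a) Consider (2.2) with an intercept, $\epsilon=\epsilon_0$, and noise laws not depending on $\beta$. For every design and every estimator $\tilde\beta$,*
$$\sup_{\|\beta\|\le1}P\{\|\tilde\beta-\beta\|\ge(\lambda_n+1)^{-d/2}/2\}\ge1/4.$$

*(b) There are a design and a linear trend satisfying (C.1) and (C.2) for which $\|\beta_n^*-\beta\|\ge ch$ for large $n$.*

*(c) Take the sites $\mathbb Z^2\cap\mathcal D_n$, integer $\delta_n$, $\omega=0$, $x\equiv1$ and $\beta=0$. Then $\beta_n^*=0$ and $|b_n|\ge c/N$ for large $n$.*

*(d) For every $q\in(0,1/2)$ there is a model satisfying (C.1)–(C.3), (C.5)(a) and all hypotheses of Proposition 3.1 other than $q>1/2$, in which $|\hat\beta_{\rm vs}-\beta|\to\infty$ in probability.*

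**Remark 3.3.** Take $d=2$, $\omega=0$ and finite-range dependence. By Corollary 3.1 and parts (b) and (c), the worst-case rate of $\hat\beta_{\rm vs}$ under (C.1)–(C.6) is exactly
$$\delta_n/\lambda_n+\delta_n^{-2}.$$
This is never better than $\lambda_n^{-2/3}$. Rescoring improves it to the minimax rate $\lambda_n^{-1}$.

**Remark 3.4.** Infill sampling does not reduce these errors. In (c), take $w_i=\epsilon_0(s_i)$ and $\delta_n=\lceil\lambda_n^{1/4}\rceil$. Repeat every site $\lceil\lambda_n\rceil$ times, which CL's conditions do not exclude. The estimator is unchanged and its error has exact order $\lambda_n^{-1/2}$, whereas $a_n\asymp\lambda_n^{-3/4}$. Thus (1.1) fails in this example. Also $E|l_n^{\rm vs}|^2\asymp\lambda_n^{-2}$, so the bound $O(n^{-1}+\lambda_n^{-4})$ in CL's Theorem 3.2 fails too.

## 4. Example: Gaussian errors

Let the sites form a regular grid. Let all errors have one symmetric density $f$, with interquartile range $\mathcal I$, and put
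$$v_0=Ee^{-|w_1|/\mathcal I},\qquad v_1=\mathcal I^{-1}E\big(|w_1|e^{-|w_1|/\mathcal I}\big).$$
In $L_n^0$ we have $e_i=(0,v_1,0)^\top$ and $A_{i2}=\sum_j\pi_{ij}\operatorname{sgn}(w_j)/\{2f(0)\}$. Also $\sum_i\pi_{ij}x_i=x_j+O(h)$ for all but a proportion $O(h)$ of the sites. Lemma A.1(a) therefore gives
$$L_n^0=\Big(\sum_jx_jx_j^\top\Big)^{-1}\sum_jx_j\psi(w_j)+o_p(\Lambda^{-1/2}),\qquad\psi(w)=\frac{we^{-|w|/\mathcal I}}{v_0}+\frac{v_1\operatorname{sgn}(w)}{2v_0f(0)}.$$
The term $l_n^{\rm vs}$ retains only the first summand of $\psi$.

For standard normal errors, $\mathcal I\approx1.349$, $v_0\approx0.604$ and $v_1\approx0.260$, which gives $E\psi(w_1)^2\approx1.31$. The efficiency relative to least squares on clean independent data is thus about 76%. The first summand alone has variance about $0.39$, below the Cramér–Rao bound of $1$. Standard errors based on $l_n^{\rm vs}$ would be too small by a factor of about $1.8$.

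## 5. Conclusion

Estimating the local quartiles affects the VS-based estimator at first order. It also creates a bias whose worst-case order is now known. Rescoring with a suitable bandwidth makes this bias negligible and attains the minimax rate. We have not treated estimation of $\Sigma_n$, the Mean-VS, or VS-based variogram fitting. Correcting the bias that can arise when (C.6) fails is another open problem.

## Appendix A. Proofs

Throughout, $n$ is large, $\delta=\delta_n$, $\lambda=\lambda_n$ and $\gamma=\min(\nu/d,2)-1\in(0,1]$. The exponent $\eta\in(0,1/2]$ may decrease from line to line.

By (C.1), $n(i)\asymp\rho N$ and $\sum_i\pi_{ij}\le C$. By (C.2), $\|x_j-x_i\|\le Ch$ for $j\in\mathcal N_i$. The densities $f_j$ are uniformly bounded because they are uniformly Lipschitz.

We use the standard inequality
$$|\operatorname{Cov}(U,V)|\le C\alpha^{1-2/\ell}\|U\|_\ell\|V\|_\ell,\qquad2<\ell\le\infty,\tag{A.1}$$
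where $\alpha$ is the strong mixing coefficient between $U$ and $V$ (Doukhan, 1994, Section 1.2.2).

### A.1. Auxiliary lemmas

The first lemma collects facts of a familiar kind in the form we need. Part (b) uses the largest-gap method (see Doukhan and Louhichi, 1999). Part (c) uses Cantor-type blocks, as in Merlevède et al. (2009).

**Lemma A.1.** *Let $Q$ be a cube of side $R\ge1$, and let $Y_j$ be a centred function of $w_j$ with $|Y_j|\le1$. Put*
$$\bar Y=(\rho R^d)^{-1}\sum_{s_j\in Q}Y_j,\qquad\mu=(\rho R^d)^{-1}\sum_{s_j\in Q}E|Y_j|.$$

*(a) $E\bar Y^2\le CR^{-d}\mu^{\gamma/2}$.*

*(b) $E\bar Y^m\le C_mR^{-\min(\nu,md/2)}$ for even $m$.*

*(c) If $Q=\mathcal D_n$, then $\Lambda^{1/2}\bar Y\approx\mathrm N(0,\Lambda E\bar Y^2)$.*

*Proof.* (a) We have $|EY_jY_l|\le\min\{E|Y_j|,\,C(1+|s_j-s_l|)^{-\nu}\}$. Splitting at distance $(E|Y_j|)^{-1/\nu}$, the sum over $l$ is at most $C\rho(E|Y_j|)^{1-d/\nu}$. Now apply Jensen's inequality, and note that $\mu\le C$ and $1-d/\nu\ge\gamma/2$.

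(b) Let $\Gamma_m=(\rho R^d)^{-m}\sum|EY_{j_1}\cdots Y_{j_m}|$, so $\Gamma_1=0$. For an $m$-tuple of sites, let $r$ be the largest gap between consecutive projections on any coordinate axis. The tuple lies in a cube of side $mr$. Hence at most $C\rho^mR^d2^{l(m-1)d}$ tuples have $r\le2^l$, for $l\ge0$.

If $r\ge1$, split the tuple at that gap. By (A.1) and (C.3), the expectation factorizes with error at most $Cr^{-\nu}$. Therefore
$$\Gamma_m\le C\sum_{k=2}^{m-2}\Gamma_k\Gamma_{m-k}+CR^{-(m-1)d}\sum_{1\le2^l\le2R}2^{l\{(m-1)d-\nu\}}.$$
The last term is $O(R^{-\min(\nu,md/2)})$. In the borderline case $(m-1)d=\nu$ we have $m\ge3$, so the logarithm is absorbed. Induction on $m$ gives the claim.

(c) Fix a small $\varepsilon>0$ and start from $\mathcal D_n$. Replace each cube, of side $r$ say, by its $2^d$ corner cubes of side $(r-r^{1-\varepsilon})/2$. Stop at the first side $r_*\le\lambda^{1/2-\varepsilon}$. The discarded sites form a proportion $O(r_*^{-\varepsilon})$, so by (a) their contribution is negligible in $L_2$.

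The children of a cube of side $r$ are separated by $2^d-1$ successive cuts between rectangles. Each cut factorizes the characteristic function with error at most $Cr^{-\nu+\varepsilon\nu_1}$. There are at most $\Lambda r^{-d}$ such cubes. The total error is thus $O(\Lambda r_*^{-d-\nu+\varepsilon\nu_1})$, which tends to zero for small $\varepsilon$ because $\nu>d$.

We may therefore treat the sums over the final cubes as independent. This changes the variance by $O(r_*^{-(1-\varepsilon)(\nu-d)})$. Each normalized sum is bounded by $C\Lambda^{-1/2}r_*^d\to0$, so Lindeberg's theorem applies. ∎

Since $\bar F_i(t-Ch)\le\bar H_i(x_i^\top\beta+t)\le\bar F_i(t+Ch)$, condition (C.4) gives a constant $c_1>0$ such that
$$|\xi_{ik}-x_i^\top\beta-\zeta_{ik}|\le Ch,\qquad\xi_{i3}-\xi_{i1}\ge4c_1,\qquad\bar H_i'\ge c_0/2\ \text{ on }[\xi_{ik}-c_1,\xi_{ik}+c_1].\tag{A.2}$$
Let $\Delta_{ik}$ be $\hat\xi_{ik}-\xi_{ik}$ clipped to $[-c_1,c_1]$.

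Partition $\mathcal D_n$ into $M=\lfloor\lambda/\delta\rfloor^d$ congruent cubes, called blocks. Their side lies in $[\delta,2\delta]$, and $M/n\asymp(\rho N)^{-1}$. For a block $Q$, let $Q^+$ be its enlargement by $\delta$. Let $\mathcal E_Q$ be the event that $|\hat\xi_i-\xi_i|>c_1$ for some $s_i\in Q$.

**Lemma A.2.** *Uniformly in $Q$, $i$ and $k$:*

*(a) $P(\mathcal E_Q)\le C\delta^{-\nu}$.*

*(b) $E\Delta_{ik}^4\le CN^{-1-\gamma}\log N$, $\ \|\Delta_{ik}-A_{ik}\|_2\le CN^{-1/2-\eta}$ and $\|\Delta_{ik}\|_2\le CN^{-1/2}$.*

*(c) For $Y_i$ as in Lemma A.1, and for $\chi(y)=y$ or $\chi(y)=|y|$,*
$$\Big\|(\rho N)^{-1}\sum_{s_i\in Q}Y_i\,\chi(\Delta_{ik})\Big\|_2\le CN^{-1/2-\eta}.$$

*Proof.* Counting the sites in the symmetric difference of two neighbourhoods gives
$$\sum_j|\pi_{ij}-\pi_{lj}|\le C\tau\qquad\text{if }|s_i-s_l|\le\tau\delta,\quad\delta^{-1}\le\tau\le1.\tag{A.3}$$

(a) On $\mathcal E_Q$, we have $\sup_t|\hat H_i(t)-\bar H_i(t)|\ge c_0c_1/2$ for some $s_i\in Q$. By (A.3) with a small constant $\tau$, half of this deviation occurs at one of boundedly many fixed sites. By monotonicity, a quarter of it occurs at one of boundedly many fixed values of $t$. Apply Markov's inequality and Lemma A.1(b) with $m\ge2\nu/d$.

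(b) We quantify the argument of Ghosh (1971). Drop the subscripts and put $D(t)=(\hat H-\bar H)(\xi+t)$. For $0<y\le c_1$, the event $|\Delta|>y$ forces $|D(y)|$ or $|D(-y)|$ to be at least $c_0y/2$. Lemma A.1(b) then gives
$$P(|\Delta|>y)+P(|A|>y)\le CN^{-1-\gamma}y^{-4},\qquad y>0.\tag{A.4}$$
As $\Delta$ is bounded, integration proves the fourth-moment bound.

Let $a=\gamma^2/32$, $N^{-1}\le y\le N^{-\gamma/4}$ and $y_1=yN^a$. Then $y_1\to0$ and $y_1^2/y\to0$, uniformly in $y$. Suppose that
$$|A|\le y_1\quad\text{and}\quad|D(t)-D(0)|\le c_0y/16\ \text{ for all }t\in(y/2)\mathbb Z\cap[-2y_1,2y_1].$$
At a grid point $t\in[A+y/2,A+y]$ we then have
$$\hat H(\xi+t)-k/4=\bar H'(\xi)(t-A)+D(t)-D(0)+O(y_1^2)>0.$$
The same expression is negative at a grid point in $[A-y,A-y/2]$. Hence $|\Delta-A|\le y$.

There are $O(N^a)$ grid points, and Lemma A.1(a) gives $E\{D(t)-D(0)\}^2\le CN^{-1}y_1^{\gamma/2}$ at each. By Chebyshev's inequality,
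$$P(|\Delta-A|>y)\le CN^{-1}y^{-2}(N^{-2a}+N^ay_1^{\gamma/2})\le CN^{-1-2a}y^{-2}.$$
Integrate against $2y\,dy$, using (A.4) for $y>N^{-\gamma/4}$. This gives
$$E(\Delta-A)^2\le N^{-2}+CN^{-1-2a}\log N+CN^{-1-\gamma/2}.$$
Together with $EA^2\le C/N$, this proves (b).

(c) By (b), we may replace $\Delta_{ik}$ by $A_{ik}$. Put $\tau=\delta^{-\gamma/2}$ and divide $Q$ into $O(\tau^{-d})$ congruent subcubes with side in $[\tau\delta/2,\tau\delta]$. Choose a site $s_l$ in each.

For $s_i$ in the same subcube as $s_l$, (A.2) and (A.3) give
$$|\xi_{ik}-\xi_{lk}|+|\bar H_i'(\xi_{ik})-\bar H_l'(\xi_{lk})|\le C\tau.$$
Thus Lemma A.1(a) applies to $A_{ik}-A_{lk}$ with $\mu\le C\tau$, and $\|A_{ik}-A_{lk}\|_2\le CN^{-1/2}\tau^{\gamma/4}$. So we may also replace $A_{ik}$ by $A_{lk}$.

What remains is at most $C\tau^d\sum|A_{lk}||\bar Y|$, where the sum is over subcubes and $\bar Y$ is the subcube average. By Lemma A.1(b),
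$$\|A_{lk}\bar Y\|_2\le\|A_{lk}\|_4\|\bar Y\|_4\le C(\tau^dN^2)^{-(1+\gamma)/4}\le CN^{-1/2-\gamma/4}.\qquad∎$$

**Lemma A.3.** *For each block $Q$, let $R_Q$ be a function of the errors in $Q^+$. Suppose that $\|R_Q\|_2\le\sigma$ and $\|R_Q\|_\ell\le C$, where $2<\ell\le\infty$ and $\nu':=\nu(1-2/\ell)>d$. Then*
$$\operatorname{Var}\Big(M^{-1}\sum_QR_Q\Big)\le C\Lambda^{-1}N(\sigma^2+\delta^{-\nu'}).$$

*Proof.* Blocks at most three steps apart have covariance at most $\sigma^2$. For blocks $j\ge4$ steps apart, the enlargements are at distance at least $j\delta/4$ and have volume at most $4^dN$. By (A.1), their covariance is at most $C(j\delta)^{-\nu'}$. Each block has $O(j^{d-1})$ blocks at $j$ steps, and $M\asymp\Lambda/N$. ∎

**Lemma A.4.** *We have $B_n\succeq cI$ and $\|\beta_n^*\|\le C$. For $|t-\xi_i|\le3c_1/2$, the functions $\phi(z,t)$ and $g_i(z,t)$ are uniformly bounded, uniformly Lipschitz in $t$, and of uniformly bounded variation in $z$. For $|u|\le c_1$ and $z\ne\xi_{i2}$,*
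$$|g_i(z,\xi_i+u)-g_i(z,\xi_i)-\nabla_tg_i(z,\xi_i)^\top u|\le C\|u\|^2+C|u_2|\,1(|z-\xi_{i2}|\le|u_2|).\tag{A.5}$$

*Proof.* By (A.2), $E\phi(Z_j,\xi_j)\ge cP(|w_j|\le C_0)$. By (C.4), $\sum_j\pi_{ij}P(|w_j|\le C_0)\ge1/2$. Since $\sum_i\pi_{ij}\le C$, every unit vector $\theta$ satisfies
$$\theta^\top B_n\theta\ge\frac cn\sum_{i,j}\pi_{ij}(\theta^\top x_j)^2P(|w_j|\le C_0)\ge\frac c{2n}\sum_i(\theta^\top x_i)^2-Ch.$$
This proves the first claim. The second follows because $z\phi(z,\xi_i)$ is bounded.

Away from $z=t_2$, both functions and their first two derivatives are bounded by $Ce^{-c|z|}$. This gives the stated regularity, and also (A.5) when $|z-\xi_{i2}|>|u_2|$. In the remaining case, first replace $u_2$ by zero, at a cost of $C|u_2|$. ∎

The last lemma bounds the bias by deleting the observations near a site. Deleting a window to control the level of an empirical quantile is an idea used by Barber and Pananjady (2025). The conditional distribution function bound is of the type studied by Dedecker and Prieur (2005).

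**Lemma A.5.** $|Eg_i(Z_i,\xi_i+\Delta_i)-Eg_i(Z_i,\xi_i)|\le C\varpi_n$.

*Proof.* Fix $i$ and $r\ge1$. The sites within distance $r$ of a given site have total $\pi_{i\cdot}$-weight at most $\varepsilon=Cr^d/N$. Put $\alpha^*=\alpha_n^*(r)$ and $\varpi=\varepsilon+\sqrt{\alpha^*}$. It suffices to prove the bound $C\varpi$, and we may assume $\varepsilon\le1/16$.

For $j\in\mathcal N_i$, let $\mathcal G_j$ be generated by the $Z_l$ with $l\in\mathcal N_i$ and $|s_l-s_j|>r$. At each fixed $t$ we have $E|P(Z_j\le t\mid\mathcal G_j)-H_j(t)|\le2\alpha^*$. Monotonicity on a grid of $K$ quantiles of $H_j$ gives
$$E\sup_t|P(Z_j\le t\mid\mathcal G_j)-H_j(t)|\le\inf_K(K^{-1}+2K\alpha^*)\le C\sqrt{\alpha^*}.\tag{A.6}$$
Now take any function of $Z_j$ and a $\mathcal G_j$-measurable variable, with uniformly bounded variation in $Z_j$. By (A.6) and integration by parts, replacing $Z_j$ by an independent copy changes its expectation by $O(\sqrt{\alpha^*})$.

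Let $\hat q(u)=\inf\{t:\hat H_i(t)\ge u\}$. Define $\hat q_j(u)$ in the same way after dropping the terms with $|s_l-s_j|\le r$, without renormalizing. Then $\hat q_j(u)$ is $\mathcal G_j$-measurable and $\hat q(u)\le\hat q_j(u)\le\hat q(u+\varepsilon)$. Hence, for $0<u<1-\varepsilon$,
$$u\le\sum_j\pi_{ij}P\{Z_j\le\hat q_j(u)\}\le E\bar H_i\{\hat q(u+\varepsilon)\}+C\sqrt{\alpha^*},$$
$$u+\varepsilon\ge\sum_j\pi_{ij}P\{Z_j<\hat q_j(u)\}\ge E\bar H_i\{\hat q(u)\}-C\sqrt{\alpha^*}.$$
It follows that
$$|E\bar H_i\{\hat q(u)\}-u|\le C\varpi,\qquad1/8\le u\le7/8.\tag{A.7}$$

Both $\hat\xi_{ik}$ and $\hat q_i(k/4)$ lie in $[\hat q(k/4),\hat q(k/4+\varepsilon)]$. Let $\Delta_{ik}^-$ be the clipped version of $\hat q_i(k/4)-\xi_{ik}$. By (A.2) and (A.7), $E\|\Delta_i-\Delta_i^-\|\le C\varpi$.

Put $\bar g(t)=Eg_i(Z_i,t)$. Replace $\Delta_i$ by $\Delta_i^-$, replace $Z_i$ by an independent copy, and then restore $\Delta_i$. This gives
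$$Eg_i(Z_i,\xi_i+\Delta_i)=E\bar g(\xi_i+\Delta_i)+O(\varpi)=\bar g(\xi_i)+e_i^\top E\Delta_i+O(\varpi).$$
The last step uses (A.5), the bounded density of $Z_i$, and $E\|\Delta_i\|^2\le C/N\le C\varpi$. Finally, Lemma A.2(a,b) and (A.7) give
$$\bar H_i'(\xi_{ik})E\Delta_{ik}=E\bar H_i(\hat\xi_{ik})-k/4+O(1/N)=O(\varpi).\qquad∎$$

### A.2. Proofs of the main results

#### A.2.1. Proof of Proposition 3.1

For $t\ge0$, we have $\bar F_i(t)-1/2\ge q\{F(t)-1/2\}$. The reverse inequality holds for $t\le0$. So every $\zeta_{ik}$ lies between the two values $F^{-1}\{1/2\pm1/(4q)\}$, which are finite because $q>1/2$. On that interval, $\bar F_i'\ge qF'$ is bounded away from zero. ∎

#### A.2.2. Proof of Theorem 3.1

We have $\hat\beta_{\rm vs}-\beta_n^*=\hat B^{-1}\hat S$, where
$$\hat B=\frac1n\sum_ix_ix_i^\top\phi(Z_i,\hat\xi_i),\qquad\hat S=\frac1n\sum_ix_ig_i(Z_i,\hat\xi_i).$$
Define $\tilde B$ and $\tilde S$ likewise, with $\xi_i+\Delta_i$ in place of $\hat\xi_i$.

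*Step 1: the linear term.* Let $U=B_nL_n$. The definition of $\beta_n^*$ gives $EU=0$. Interchanging the sums in (3.1) and using $\sum_i\pi_{ij}\le C$, we can write $U=n^{-1}\sum_j\psi_j(w_j)$, with the $\psi_j$ centred and uniformly bounded. Lemma A.1(a,c), applied to linear combinations, shows that $\Sigma_n$ is bounded and $\Lambda^{1/2}L_n\approx\mathrm N(0,\Sigma_n)$.

*Step 2: the numerator.* Write $\tilde S-U=M^{-1}\sum_QR_Q$, with
$$R_Q=\frac Mn\sum_{s_i\in Q}x_i\Big[e_i^\top(\Delta_i-A_i)+\{\nabla_tg_i(Z_i,\xi_i)-e_i\}^\top\Delta_i+r_i\Big].$$
Here $r_i$ is the Taylor remainder in (A.5). Each $R_Q$ is bounded and depends only on the errors in $Q^+$. By Lemma A.2(b,c), the first two terms contribute $O(N^{-1/2-\eta})$ in $L_2$.

With $y=N^{-\gamma/4}$, (A.5) gives
$$|r_i|\le C\|\Delta_i\|^2/y+C|\Delta_{i2}|\,1(|Z_i-\xi_{i2}|\le y).$$
The first part is $O(N^{-1/2-\gamma/4}\log^{1/2}N)$ in $L_2$. In the second part, write the indicator as its mean, which is $O(y)$, plus a centred variable. Then apply Lemma A.2(b,c) to the block average.

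Thus $\|R_Q\|_2\le CN^{-1/2-\eta}$. Lemma A.3 with $\ell=\infty$ and Lemma A.5 now give
$$\tilde S=E\tilde S+U+O_p(\Lambda^{-1/2}N^{-\eta}),\qquad\|E\tilde S\|\le C\min(N^{-1/2-\eta},\varpi_n).\tag{A.8}$$

*Step 3: the denominator.* The difference between $\tilde B$ and $n^{-1}\sum_ix_ix_i^\top\phi(Z_i,\xi_i)$ is an average of bounded block terms of $L_2$ norm $O(N^{-1/2})$. Lemmas A.1(a) and A.3 give
$$E\tilde B=B_n+O(N^{-1/2}),\qquad\tilde B=E\tilde B+O_p(\Lambda^{-1/2}).\tag{A.9}$$

*Step 4: removing the clipping.* Under (C.5)(a), the probability that some $\mathcal E_Q$ occurs is at most $CM\delta^{-\nu}\to0$. In this case put $(B^\circ,S^\circ)=(\tilde B,\tilde S)$.

Otherwise (C.5)(b) holds, and we put $(B^\circ,S^\circ)=(\hat B,\hat S)$. At least a quarter of the indices $j\in\mathcal N_i$ satisfy $|Z_j|\ge|\hat\xi_{ik}|$. Therefore
$$|\hat\xi_{ik}|\le(q-3/4)^{-1}\sum_{j\in G_n}\pi_{ij}|Z_j|.$$
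Also $|g_i(z,\hat\xi_i)|\le C(1+|\hat\xi_i|)$ for every $z$.

So the block terms of $\hat S-\tilde S$ and $\hat B-\tilde B$ are bounded in $L_{2+\kappa}$, and they vanish outside $\mathcal E_Q$. By Hölder's inequality, their first and second absolute moments are $O(\delta^{-\nu\kappa/(2+\kappa)})=O(N^{-1-2\eta})$. By Lemma A.3, both differences have mean $o(1/N)$ and standard deviation $O(\Lambda^{-1/2}N^{-\eta})$. Since $\varpi_n\ge1/N$, (A.8) and (A.9) hold for $(B^\circ,S^\circ)$ in this case too.

*Step 5: conclusion.* Put $b_n=(EB^\circ)^{-1}ES^\circ$. Since $S^\circ=O_p(N^{-1/2})$ and $B_n\succeq cI$,
$$(B^\circ)^{-1}S^\circ=(EB^\circ)^{-1}S^\circ+O_p(\Lambda^{-1/2}N^{-1/2})=b_n+B_n^{-1}U+O_p(\Lambda^{-1/2}N^{-\eta}).$$
This is (3.2). The normal limit follows from Step 1. ∎

#### A.2.3. Proof of Corollary 3.1

Let $\tau_{ik}=\xi_{ik}-x_i^\top\beta-\zeta_{ik}$, which is $O(h)$ by (A.2). Expanding the identity $\bar H_i(\xi_{ik})=\bar F_i(\zeta_{ik})$ gives
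$$\bar F_i'(\zeta_{ik})\tau_{ik}=\sum_j\pi_{ij}f_j(\zeta_{ik})(x_j-x_i)^\top\beta+O(h^2).\tag{A.10}$$
By definition,
$$B_n(\beta_n^*-\beta)=\frac1n\sum_ix_iE\{w_i\phi(w_i,\zeta_i+\tau_i)\}.\tag{A.11}$$
The expectation is Lipschitz in $\tau_i$, and vanishes at $\tau_i=0$ by (C.6). Hence $\|\beta_n^*-\beta\|\le C(\iota_n+h^2)$. The rate follows from Theorem 3.1. ∎

#### A.2.4. Proof of Theorem 3.2

The vector $T(\beta)-\beta$ is the VS-based estimator computed from $w_1,\dots,w_n$. By (C.6), its population version is zero. Theorem 3.1 therefore gives
$$T(\beta)-\beta=b_n^0+L_n^0+o_p(\Lambda^{-1/2}).\tag{A.12}$$
Let $t_n=\|T(\beta)-\beta\|$. With probability tending to one, for these data no $\mathcal E_Q$ occurs, $\hat B\succeq cI$ and $t_n\le1/2$. We work on that event, and write $\hat\zeta_i$ for the local sample quartiles of the errors.

Let $\|\theta-\beta\|\le\|\beta\|+1$. A score is unchanged when a constant is added to all values in its neighbourhood. So the $i$th score in $T(\theta)$ can be computed from the values $w_j+(x_j-x_i)^\top(\beta-\theta)$.

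Sample quartiles are 1-Lipschitz in the maximum norm. Hence that score equals $\phi(w_i,\hat\zeta_i+u_i)$, with $|u_i|\le Ch\|\theta-\beta\|\le c_1/2$. By Lemma A.4, both the score and its product with $w_i$ differ from their values at $\theta=\beta$ by at most $Ch\|\theta-\beta\|$. It follows that
$$\|T(\theta)-T(\beta)\|\le C_1h\|\theta-\beta\|.$$

Once $C_1h\le1/2$, induction gives $\|\hat\beta^{[m]}-\beta\|\le(C_1h)^m\|\beta\|+2t_n$ for all $m\ge0$, so the iterates stay in the ball. Consequently
$$\|\hat\beta^{[m]}-T(\beta)\|\le(C_1h)^m\|\beta\|+2C_1ht_n,\qquad m\ge1.$$
With (A.12), this proves (3.3).

Under (C.7), changing the sign of all errors sends $\Delta_{ik}$ to $-\Delta_{i,4-k}$, and hence $\tilde S$ to $-\tilde S$. So $E\tilde S=0$ and $b_n^0=0$.

In all three listed cases, (C.5)(a) holds because $\nu>d$, and $(C_1h)^m=o(\Lambda^{-1/2})$. Also $b_n^0=o(\Lambda^{-1/2})$. This follows from the bound $N^{-1/2-\eta}$ in case 1, from the bound $\varpi_n$ in case 2, and from $b_n^0=0$ in case 3. ∎

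#### A.2.5. Proof of Theorem 3.3

(a) Adding $t=(\lambda+1)^{-d/2}$ to the intercept has the same effect as adding the drift $t$ to $W$ on $[0,\lambda+1]^d$. The Kullback–Leibler divergence between the two white noises is $1/2$. The data arise from them by the same random mechanism. By Pinsker's inequality, the two data laws are within total variation distance $1/2$. The two error probabilities of any test thus sum to at least $1/2$. Apply this to the test that picks the parameter nearer to $\tilde\beta$.

(b) Let $x(s)=(1,s^{(1)}/\lambda)^\top$, $\beta=(0,1)^\top$ and $u(y)=\cos(\pi y/2)+\sin(\pi y)$. For a small fixed $\varepsilon>0$, take as sites all points of $\mathcal D_n$ with
$$4\int_0^{s^{(1)}}\{1+\varepsilon u(t/\delta)\}\,dt\in\mathbb Z,\qquad4s^{(2)}\in\mathbb Z.$$
Conditions (C.1) and (C.2) hold. By (A.10) and (A.11), the first coordinate of $B_n(\beta_n^*-\beta)$ is
$$\frac{v_1}{n\lambda}\sum_{i,j}\pi_{ij}\big(s_j^{(1)}-s_i^{(1)}\big)+O(h^2),\tag{A.13}$$
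with $v_1>0$ as in Section 4.

For $k=0,1$, put $u_k(y)=\frac12\int_{-1}^1t^ku(y+t)\,dt$. Then
$$u_0(y)=\frac2\pi\cos\frac{\pi y}2,\qquad u_1(y)=-\frac4{\pi^2}\sin\frac{\pi y}2+\frac1\pi\cos\pi y.$$
Write $\langle\cdot\rangle$ for the average over one period. Boundary sites form a proportion $O(h)$, so Riemann sums show that (A.13) equals $v_1h\{D+o(1)\}$, where
$$D=\Big\langle\varepsilon u_1\frac{1+\varepsilon u}{1+\varepsilon u_0}\Big\rangle.$$
Since $\langle u_1\rangle=\langle u_1(u-u_0)\rangle=0$,
$$D=-\varepsilon^3\langle u_1u_0(u-u_0)\rangle+O(\varepsilon^4)=\frac{6-\pi}{2\pi^3}\varepsilon^3+O(\varepsilon^4).$$
This is positive for small $\varepsilon$. As $B_n$ is bounded, (b) follows.

(c) Symmetry gives $\beta_n^*=0$. An interior neighbourhood contains $K=4N$ sites. Let $t^-$ and $t^+$ be its vectors $\xi_i+\Delta_i$ for $\omega=0$ and $\omega=1$, and put
$$G(t)=K^{-1}\sum_{j\in\mathcal N_i}w_j\phi(w_j,t).$$
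Exchangeability gives $Eg_i(w_i,t^-)=EG(t^-)$. A change of sign gives $EG(t^-)=-EG(t^+)$. Thus
$$2Eg_i(w_i,t^-)=-E\{J^\top(t^+-t^-)\},$$
where $J$ is the average of $\nabla G$ along the segment from $t^-$ to $t^+$.

The vector $J$ is bounded. It converges in probability to $(0,v_1,0)^\top$, by the law of large numbers and the consistency of the quartiles. Each $t_k^+-t_k^-$ is a clipped spacing between consecutive order statistics. Comparison with uniform spacings shows that $K(t^+-t^-)$ is bounded in $L_2$ and that $KE(t_2^+-t_2^-)\to\sqrt{2\pi}$. Hence
$$KEg_i(w_i,t^-)\to-v_1\sqrt{\pi/2}.$$

Boundary sites form a proportion $O(h)$, and each contributes $O(1/N)$ by Lemma A.5. So $NE\tilde S$ has a non-zero limit. Steps 4 and 5 of Section A.2.2 then give $|b_n|\ge c/N$.

(d) Take the sites $\mathbb Z^2\cap\mathcal D_n$, with $x\equiv1$, $\beta=0$ and $\delta=\lambda^{1/2}$. Fix $q'\in(q,1/2)$, and call column $j$ clean if $\lfloor(j+1)q'\rfloor>\lfloor jq'\rfloor$. Clean sites then form a proportion $q'+o(1)$ of every neighbourhood.

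Let the errors be independent, $\mathrm N(0,1)$ at clean sites and $\mathrm N(0,\sigma^2)$ elsewhere, with $\sigma\ge1$. By scale equivariance, $\hat\beta_{\rm vs}/\sigma$ is the estimator computed from $w/\sigma$. For fixed $n$, as $\sigma\to\infty$, these data converge to a vector $w^\infty$ that is zero at clean sites and standard normal elsewhere.

By Hoeffding's inequality, with probability tending to one, the proportions of positive and of negative values of $w^\infty$ in every neighbourhood lie strictly between $1/4$ and $1/2$. On that event all local medians vanish and all interquartile ranges are positive. The estimator is therefore continuous at $w^\infty$.

Its value there is almost surely non-zero. Indeed, the largest observation $z$ affects no quartile. Given the other observations, the numerator is a constant plus $ze^{-z/\mathcal I}$ for some $\mathcal I>0$, and this vanishes for at most two values of $z$. Choosing $\sigma=\sigma_n$ large enough now gives $|\hat\beta_{\rm vs}|\to\infty$ in probability. ∎
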